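# Optimal Fast Rates for Selective Omniprediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective omnipredictor, introduced by Casacuberta and Kanade, is a single predictor that can be post-processed to predict or abstain near-optimally for every loss in a family. Existing guarantees charge the same excess loss against every benchmark, at best of order $\sqrt{d/n}$ for $n$ samples and VC dimension $d$. We show that the square-root term need only depend on what the benchmark pays for abstaining, however much it pays for mistakes. One deterministic predictor has excess loss

$$\widetilde O\Big(\sqrt{dA/n}+d/(n\Gamma)\Big)$$

simultaneously for all cost-sensitive Chow losses and all benchmarks. Here $A$ is the benchmark's expected abstention cost, and $\Gamma$ is the relative saving from abstaining on a maximally uncertain point. The result extends to all bounded losses when intermediate predictions are counted as abstentions. The algorithm runs in polynomial time given an empirical risk minimization oracle. We prove a lower bound that matches up to a constant factor once $d\ge\log^2 n$, and we show that the usual Bayes post-processing cannot attain this rate with any predictor. The guarantee also holds within each of a collection of intersecting groups.

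## 1 Introduction

In Chow's model [6], a classifier may decline to predict and pay a fixed price. The prices of abstentions and mistakes are often unknown at training time. Casacuberta and Kanade [4] address this through omniprediction [9]. Their main theorem states that an $\epsilon$-multicalibrated predictor [11] can be post-processed, for every bounded Lipschitz loss with abstentions, to come within $O(\epsilon)$ of every post-processing of every concept in a given class.

Recent work gives such a guarantee with $\epsilon=\widetilde O(\sqrt{d/n})$ [18, 16], and no bound that treats all losses and benchmarks alike can beat $\sqrt{d/n}$. Yet for one known symmetric loss, and against benchmarks that never abstain, the option to abstain allows excess loss $\widetilde O(d/n)$ [3]. Selective omniprediction meets neither condition: the loss is unknown, and the benchmark abstains too.

We show that fast rates survive both changes. Our main result, Theorem 3.1, replaces the uniform error in [4, Theorem 3.1] by the optimal function of the benchmark's abstention cost $A$ and the gap $\Gamma$ of the loss. For constant $\Gamma$, excess loss $\epsilon$ now requires $\widetilde O(dA/\epsilon^2+d/\epsilon)$ samples in place of $\widetilde O(d/\epsilon^2)$. We make no assumption on label noise, and the benchmark may have constant error. The worst-case rate is retained for every bounded loss. We then prove matching lower bounds and extend the theorem to intersecting groups. Full proofs are in the appendix.

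### 1.1 Related work

**Omniprediction.** Treating abstention as an extra action, the loss outcome indistinguishability argument of Gopalan et al. [8] applies to selective classification. Along this route, Okoroafor, Kleinberg and Kim [18] obtain the rate $\widetilde O(\sqrt{d/n})$ with a randomized predictor. Noarov and Roth [16] obtain it with a deterministic one, including in the group-wise setting of [2]. The worst-case part of our bound is therefore not new. Like Gibbs and Tibshirani [7], we fit classifiers for individual losses and then combine them. Faster rates are known for families of Lipschitz or mixable proper losses [17, 13]. They rely on curvature, which Chow's classification loss lacks.

**Fast rates from abstention.** Bousquet and Zhivotovskiy [3] discovered the phenomenon that we build on. For a known abstention price $1/2-p$, they obtain excess loss $O(d\log(n/d)/(np))$ against non-abstaining classifiers. See also [15, 19]. Zhu and Nowak [22] note that the advantage is lost against the optimal abstaining rule. Our bound interpolates between these two cases. The first stage of our algorithm adapts the star and midpoint estimators of [1, 3, 19] to asymmetric losses and abstaining benchmarks. Our lower bound follows the sparse construction of Massart and Nédélec [14].

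**Calibration.** Our second stage uses defensive forecasting [21, 10] with the multiplicative update of [5]. Second-order forms of multicalibration also underlie [17]. From Noarov and Roth [16] we take two ideas: restricting forecasts to intervals estimated on a separate sample, and sharing random seeds across lexicographic cells. They round the output of an online-to-batch conversion. We instead run the forecaster through the domain in sorted order, which gives a deterministic predictor with multiplicative error directly.

## 2 Notation & Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{0,1\}$. The letter $C$ denotes an absolute constant that may change between occurrences, and $\asymp$ denotes equality up to absolute constant factors. We make the usual measurability assumptions.

### 2.1 Losses, hedges, and the gap

A *loss* is a function $\ell:\{0,1\}\times\mathcal T\to[0,1]$ on a set of actions $\mathcal T\subseteq\mathbb R\cup\{?\}$. After scaling, this includes all bounded generalized Chow losses of [4]. Put

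$$\kappa_t(p)=p\,\ell(1,t)+(1-p)\,\ell(0,t).$$

As in [4], we assume that $\min_t\kappa_t(p)$ is attained for every $p\in[0,1]$.

Subtracting $\min_t\ell(y,t)$ changes no excess loss. We may therefore assume that there are actions, which we name $0$ and $1$, with $\ell(0,0)=\ell(1,1)=0$. We also assume that $\lambda=\ell(0,1)$ and $\mu=\ell(1,0)$ are positive, since otherwise one action is always optimal. The *Bayes post-processing* $k_\ell^*(p)$ is any minimizer of $\kappa_t(p)$, with ties resolved in favor of $0$ and then $1$.

**Definition 2.1** (Hedging cost and gap)**.** Actions other than $0$ and $1$ are *hedges*. The loss and the *hedging cost* of $f:\mathcal X\to\mathcal T$ are

$$\ell(f)=\mathbb E[\ell(y,f(x))],\qquad a(f)=\mathbb E\big[\ell(y,f(x))\,\mathbb 1[f(x)\notin\{0,1\}]\big].$$

The *gap* of $\ell$ is $\Gamma=1-\min_t\big(\ell(0,t)/\lambda+\ell(1,t)/\mu\big)\in[0,1]$.

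The central case is a *three-action loss*, where $\mathcal T=\{0,?,1\}$. Then $a(f)$ is exactly the expected abstention cost. Writing $\alpha_-=\ell(0,?)$ and $\alpha_+=\ell(1,?)$, the gap is $(1-\alpha_-/\lambda-\alpha_+/\mu)_+$. The standard Chow loss has $\lambda=\mu=1$ and $\alpha_\pm=\alpha<1/2$, so $\Gamma=1-2\alpha$. The squared loss has $\Gamma\ge1/2$ at any abstention price.

### 2.2 Benchmarks

Fix a class $\mathcal B$ of Boolean functions that contains the constants and has VC dimension $d$. An *ERM oracle* returns a $b\in\mathcal B$ minimizing $\sum_iw_ib(x_i)$ for given points and real weights.

**Definition 2.2** (Benchmark)**.** A *benchmark* is a function $c_?:\mathcal X\to\mathcal T$ with finite range such that $\mathbb 1[c_?\in T]\in\mathcal B$ for every $T\subseteq\mathcal T$.

Any post-processing of a benchmark is a benchmark. The proof in [4] first discretizes the concepts of a class $\mathcal C$, say to $m$ values, and then competes with all their post-processings $k\circ c$. These are benchmarks for $\mathcal B=\{\mathbb 1[c\in T]: c\in\mathcal C,\ T\subseteq\mathbb R\}$, which has $d\le m+\log_2|\mathcal C|$. If $\mathcal C$ is Boolean, contains the constants and is closed under complement, then $\mathcal B=\mathcal C$. Some restriction of this kind is necessary, because every function is a post-processing of an injective concept.

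### 2.3 Relative multicalibration

For $u,w\ge0$, write $u\approx_{\eta,\xi}w$ if $|u-w|\le\eta(u+w)+\xi$. For a predictor $h:\mathcal X\to[0,1]$, let $\mathcal D_h$ be the distribution with the same marginal as $\mathcal D$ and with $y\sim\mathrm{Bern}(h(x))$.

**Definition 2.3** (Relative multicalibration)**.** Let $\mathcal S$ be a family of subsets of $\mathcal X$. A predictor $h$ is *$(\mathcal S,\zeta)$-relatively multicalibrated* if $\mathcal D(E)\approx_{\eta,\zeta/\eta}\mathcal D_h(E)$ for every $\eta\in(0,1]$ and every event

$$E=\{x\in S,\ h(x)\in I,\ y=v\},$$

where $S\in\mathcal S$, $I$ is an interval, and $v\in\{0,1\}$.

## 3 Building Selective Omnipredictors with Fast Rates

Our post-processing acts as though hedges were slightly more expensive than they are.

**Definition 3.1** (Surcharged post-processing)**.** For $s\ge0$, let $\ell^s$ be the loss $\ell$ with the cost of every hedge multiplied by $1+s$. Let $k_\ell^s(p)$ be the best of the actions $0$, $1$, $k^*_\ell(p)$ for $\ell^s$ under $\mathrm{Bern}(p)$, with ties resolved in this order.

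Thus $k^s_\ell$ is a Bayes post-processing for $\ell^s$, and $k^0_\ell=k^*_\ell$. Our rate is

$$\varepsilon_d(A,\Gamma)=\min\left\{\sqrt{\frac dn},\ \sqrt{\frac{dA\log(e/A)}n}+\psi_d(\Gamma)\right\},\qquad \psi_d(s)=\frac{d\log(e+ns^2/d)}{ns},$$

with $\psi_d(0)=\infty$ and $0\log(e/0)=0$.

**Theorem 3.1** (Selective omniprediction with fast rates)**.** *Let $\delta\in(0,1)$ and $\bar d=d+\log^2(2n/\delta)$. There is an algorithm that uses $3n$ samples, runs in time $\mathrm{poly}(n)$ with an ERM oracle, and outputs a deterministic predictor $h:\mathcal X\to\{0,1/n,\dots,1\}$ and a sample histogram of $(h(x),y)$. With probability at least $1-\delta$, the following hold for every loss $\ell$, with gap $\Gamma$.*

*(a) For a surcharge $\hat s$ computed from $\ell$ and the histogram, every benchmark $c_?$ satisfies*

$$\ell(k_\ell^{\hat s}\circ h)\le\ell(c_?)+C\,\varepsilon_{\bar d}\big(a(c_?),\Gamma\big).$$

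*(b) For the Bayes post-processing, every benchmark $c_?$ satisfies*

$$\ell(k_\ell^*\circ h)\le\ell(c_?)+C\,\varepsilon_{\bar d}\big(\max\{a(c_?),a(k^*_\ell\circ h)\},\Gamma\big).$$

We count arithmetic operations and evaluations of oracle outputs at unit cost. Evaluating $h$ takes polynomial time. Computing $\hat s$ takes $n+1$ evaluations of $k_\ell^*$ and $O(n\log n)$ further operations.

*Proof sketch of Theorem 3.1.* Consider first a three-action loss. When two classifiers are compared on a sample, the estimation error is at most a small multiple of their losses on the region where they disagree, plus a term of order $\psi$. We need a saving that offsets this multiple. Where they make opposite predictions, the gap supplies it, because abstaining is cheaper than the worse prediction. Elsewhere on that region one of them abstains, and we charge the error to its abstention cost. This gives

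$$\ell(k^*_\ell\circ h)\le\ell(c_?)+s\big(a(k^*_\ell\circ h)+a(c_?)\big)+C\psi_{\bar d}(s)\qquad(0<s\le\Gamma).\tag{1}$$

The algorithm uses this argument twice. It first builds a polynomial-size list that contains a good classifier for every three-action loss. It then makes $h$ relatively multicalibrated on the level sets of the list. We extend (1) to a general loss by writing it as a sum of three-action losses, each with gap at least $\Gamma/9$. Finally, the surcharge cancels the learner's own hedging cost in (1). $\square$

The calibration step is the following.

**Lemma 3.2.** *Let $\mathcal S$ be finite and nonempty. From $n$ samples, in time $\mathrm{poly}(n,|\mathcal S|)$, one can construct a deterministic $h:\mathcal X\to\{0,1/n,\dots,1\}$ that with probability at least $1-\delta$ is $(\mathcal S,\zeta)$-relatively multicalibrated, where $\zeta=C\log(2n/\delta)\log(2n|\mathcal S|/\delta)/n$.*

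### 3.1 Optimality of the rate

The rate cannot be improved even when the loss is known.

**Theorem 3.3.** *Let $n\ge d\ge3$ and $A\in[0,1]$, and let $\ell$ be the standard Chow loss with gap $\Gamma\in(0,1/2]$. There is a class $\mathcal B$ of VC dimension at most $d$ with the following property. For every learner using $n$ samples, there are a distribution and a benchmark with $a(c_?)\le A$ such that, with probability at least $1/3$, the learner's classifier $f$ satisfies $\ell(f)\ge\ell(c_?)+\varepsilon_d(A,\Gamma)/C$.*

So in this range, for constant $\delta<1/3$ and $d\ge\log^2n$, serving all losses costs only a constant factor more than serving one. The theorem also explains why intermediate predictions must count as hedges: a prediction with the same costs as '?' is an abstention under another name.

**The surcharge is necessary.** The post-processing used in [4] cannot satisfy part (a), whichever predictor it is applied to.

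**Proposition 3.4.** *Let $\mathcal X$ be a single point. For every learner that outputs a predictor $h$ from $n$ samples, there is a distribution under which the following holds with probability at least $1/3$. For some three-action loss with $\Gamma\ge1/2$, the loss of $k^*_\ell\circ h$ exceeds that of a constant non-abstaining classifier by at least $1/(40\sqrt n)$.*

## 4 Abstaining Fairly at Fast Rates

Let $\mathcal G$ be a finite collection of possibly intersecting groups $g:\mathcal X\to\{0,1\}$. Define $\ell_g$ and $a_g$ by inserting the factor $g(x)$ in the expectations of Definition 2.1.

**Theorem 4.1.** *Let $\bar d=d+\log(2n/\delta)\log(2n|\mathcal G|/\delta)$. With time $\mathrm{poly}(n,|\mathcal G|)$, one predictor $h$, and one histogram per group, Theorem 3.1 holds simultaneously for all $g\in\mathcal G$, with $\ell_g$ and $a_g$ in place of the expected loss and hedging cost. The surcharge in part (a) may depend on $g$.*

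In part (b), the final classifier is the same for all groups. Thresholding $h$ also gives a multigroup selective classifier in the sense of [4, Definition 4.1].

**Corollary 4.2.** *Let $\mathcal C=\mathcal B$ be closed under complement, let $\mathbf 1\in\mathcal G$ and $\epsilon\in(0,1)$, and suppose $n\ge C\bar d\log(e/\epsilon)/\epsilon^2$. Let $h_?$ predict $0$ when $h\le\epsilon/4$, predict $1$ when $h\ge1-\epsilon/4$, and abstain otherwise. With probability at least $1-\delta$, the error of $h_?$ is at most $\epsilon$, and*

$$\Pr[g=1,h_?\neq{?}]\ge\Pr[g=1,c_+=1]+\Pr[g=1,c_-=0]-\epsilon$$

*whenever $g\in\mathcal G$, $c_+\in\mathcal C$ has no false positives on $g$, and $c_-\in\mathcal C$ has no false negatives on $g$.*

## 5 Conclusion and Future Work

We leave three questions open.

**Weaker oracles.** Our first stage uses exact ERM, whereas multicalibration needs only a weak agnostic learner. We do not know what fast rates are possible from that primitive.

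**Small dimension.** The term $\log^2(2n/\delta)$ in $\bar d$ comes from Lemma 3.2. Replacing it by $\log(1/\delta)$ would make the bounds match for every $d$.

**Large collections of groups.** The rate in Theorem 4.1 depends logarithmically on $|\mathcal G|$, but the algorithm enumerates the groups. An oracle-efficient version would be useful.

## A Deferred Proofs from Section 3

We prove Theorems 3.1 and 4.1 together, the former being the case $\mathcal G=\{\mathbf 1\}$. Assume $n\ge\bar d$, since otherwise the bounds are trivial. Write $\psi=\psi_{\bar d}$ and $\varepsilon=\varepsilon_{\bar d}$. For a finite measure $Q$, let $\ell_Q$ and $a_Q$ be the loss and hedging cost integrated against $Q$.

### A.1 Basic facts

The function $\psi(s)$ is decreasing and $s\psi(s)$ is increasing. Moreover $\psi(s)\ge\bar d/(ns)$, and $\psi(2^is)\le(1+2i)2^{-i}\psi(s)$ for $i\ge0$. If $\Gamma\le\sqrt{\bar d/n}$, then $\varepsilon(A,\Gamma)=\sqrt{\bar d/n}$.

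Put $s_A=\sqrt{\bar d\log(e/A)/(nA)}\ge\sqrt{\bar d/n}$, with $s_0=\infty$. For $A>0$ we have $1/A\le ns_A^2/\bar d\le1/A^2$, so $\psi(s_A)$ is within a factor $2$ of $s_AA=\sqrt{\bar dA\log(e/A)/n}$. Hence

$$sA+\psi(s)\asymp\psi(s)\asymp\varepsilon(A,\Gamma)\qquad\text{if }\Gamma>\sqrt{\bar d/n}\text{ and }s=\min\{s_A,\Gamma\}.\tag{2}$$

For $\eta\le1/3$, the inequality $u+w\le2w+|u-w|$ shows that

$$u\approx_{\eta,\xi}w\quad\Longrightarrow\quad|u-w|\le3\eta w+\tfrac32\xi.\tag{3}$$

Let $p<p'$, $t=k^*_\ell(p)$ and $t'=k_\ell^*(p')$. Put $\lambda'=\ell(0,t')-\ell(0,t)$ and $\mu'=\ell(1,t)-\ell(1,t')$. Optimality of $t$ and $t'$ gives

$$p(\lambda'+\mu')\le\lambda'\le p'(\lambda'+\mu'),\qquad\text{and hence}\qquad\lambda',\mu'\ge0.\tag{4}$$

In particular, $p\mapsto\ell(v,k^*_\ell(p))$ is monotone for each label $v$.

**Theorem A.1** ([12])**.** *Consider a class of events of VC dimension $d'$, and let $\eta,\delta\in(0,1)$ and $\nu\in(0,1/2]$. If $n\ge C(d'\log(1/\nu)+\log(1/\delta))/(\eta^2\nu)$, then with probability at least $1-\delta$ the empirical measure $\widehat{\mathcal D}$ of $n$ samples satisfies $\widehat{\mathcal D}(E)\approx_{\eta,\eta\nu}\mathcal D(E)$ for all events in the class.*

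When $d'+\log(1/\delta)=O(\bar d)$, this gives, for any fixed $\eta\in(0,1)$,

$$|\widehat{\mathcal D}(E)-\mathcal D(E)|\le C\sqrt{\bar d/n}\qquad\text{and}\qquad\widehat{\mathcal D}(E)\approx_{\eta,C\psi(\eta)}\mathcal D(E).\tag{5}$$

For the first bound take $\nu=1/2$. For the second take $\nu=C\psi(\eta)/\eta$. If this value exceeds $1/2$, then $n\eta^2/\bar d=O(1)$, and the second bound follows from the first.

### A.2 Three-action losses

For a three-action loss, define the *disagreement loss*

$$\pi(y;i,j)=\big(\ell(y,i)+\ell(y,j)\big)\mathbb 1[i\ne j],\qquad\pi_Q(f,f')=\int\pi(y;f(x),f'(x))\,dQ.$$

It satisfies the triangle inequality because losses are nonnegative.

**Lemma A.2.** *If $0<\gamma\le\Gamma/2$, then for all $p$ and all actions $i\ne j$,*

$$2\min_t\kappa_t(p)\le(1-\gamma)\big(\kappa_i(p)+\kappa_j(p)\big)+2\gamma\,\kappa_?(p)\,\mathbb 1[\,?\in\{i,j\}].$$

*Proof.* If $?\in\{i,j\}$, combine $2\min_t\kappa_t\le\kappa_i+\kappa_j$ and $2\min_t\kappa_t\le2\kappa_?$ with weights $1-\gamma$ and $\gamma$. Otherwise, note that

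$$\kappa_?=\frac{\alpha_+}\mu\kappa_0+\frac{\alpha_-}\lambda\kappa_1\le(1-\Gamma)\max\{\kappa_0,\kappa_1\}.\tag{6}$$

Thus $2\min_t\kappa_t\le\min\{\kappa_0,\kappa_1\}+(1-\Gamma)\max\{\kappa_0,\kappa_1\}\le(1-\Gamma/2)(\kappa_0+\kappa_1)$. $\square$

**Lemma A.3.** *Let $Q$ be a finitely supported measure. Let $\ell':\{0,1\}\times\{0,?,1\}\to\mathbb R$ have expected costs satisfying $\kappa'_?\le\max\{\kappa'_0,\kappa'_1\}$ at every $p$. Two oracle calls yield a function $f$ of two members of $\mathcal B$ such that $\ell'_Q(f)\le\ell'_Q(c_?)$ for every benchmark $c_?$.*

*Proof.* For $t\in\{0,1\}$, let $b_t\in\mathcal B$ minimize $\int b(x)(\ell'(y,t)-\ell'(y,?))\,dQ$. Since $\mathbb 1[c_?=t]\in\mathcal B$,

$$\ell'_Q(c_?)\ge\int\Big(\ell'(y,?)+\sum_{t\in\{0,1\}}b_t(x)\big(\ell'(y,t)-\ell'(y,?)\big)\Big)dQ.$$

On each of the four cells of $(b_0,b_1)$, the integrand averages to $\kappa'_?$, $\kappa_0'$, $\kappa'_1$ or $\kappa'_0+\kappa'_1-\kappa'_?$, evaluated at the cell's label mean. The last of these is at least $\min\{\kappa'_0,\kappa'_1\}$. So it suffices for $f$ to take the best action on each cell. $\square$

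For classifiers $f,f'$, we call the following the *offset inequality* under $Q$:

$$\ell_Q(f)+\tfrac\gamma4\pi_Q(f,f')\le\ell_Q(f')+2\gamma\big(a_Q(f)+a_Q(f')\big).\tag{7}$$

**Lemma A.4.** *Let $Q$ be finitely supported and $0<\gamma\le\Gamma/2$. Eight oracle calls yield a function $f$ of eight members of $\mathcal B$ that satisfies (7) for every benchmark $f'=c_?$.*

*Proof.* By (6), Lemma A.3 applies to $\ell^{2\gamma}$. Let $f_0$ be its output. On each region $\{f_0=i\}$, define $f$ by applying Lemma A.3 to the restriction of $Q$ and the cost $\ell(y,t)+\frac\gamma4\pi(y;t,i)$.

Up to a term independent of $t$, this cost multiplies the loss of action $i$ by $1-\gamma/4$ and the other losses by $1+\gamma/4$. The hypothesis of Lemma A.3 therefore follows from (6) and $(1+\gamma/4)(1-\Gamma)\le1-\gamma/4$.

Fix $c_?$. On the cell $\{f_0=i,c_?=j\}$, let $f^\circ$ equal $i$ if $i=j$, and otherwise let it be the best action for $\ell$ on that cell under $Q$. Cell by cell, $\pi_Q(f^\circ,f_0)\le\pi_Q(c_?,f_0)$. On each region $\{f_0=i\}$, the function $f^\circ$ agrees with a post-processing of $c_?$, so

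$$\ell_Q(f)+\tfrac\gamma4\pi_Q(f,f_0)\le\ell_Q(f^\circ)+\tfrac\gamma4\pi_Q(c_?,f_0).$$

The triangle inequality, Lemma A.2 on each cell with $i\neq j$, and the choice of $f_0$ give in turn

$$\ell_Q(f)+\tfrac\gamma4\pi_Q(f,c_?)\le\ell_Q(f^\circ)+\tfrac\gamma2\pi_Q(f_0,c_?)\le\tfrac12\ell_Q^{2\gamma}(f_0)+\tfrac12\ell^{2\gamma}_Q(c_?)\le\ell_Q^{2\gamma}(c_?).$$

The last expression equals $\ell_Q(c_?)+2\gamma a_Q(c_?)$. $\square$

**Lemma A.5.** *Suppose (7) holds under $Q$ with $0<\gamma\le1/2$, and $P(E)\approx_{\gamma/12,\xi}Q(E)$ for all events $E=\{f=i,f'=j,y=v\}$. Then*

$$\ell_P(f)\le\ell_P(f')+4\gamma\big(a_P(f)+a_P(f')\big)+C\xi.$$

*Proof.* Applying (3) to the twelve events with $i\ne j$ gives

$$\ell_P(f)-\ell_P(f')\le\ell_Q(f)-\ell_Q(f')+\tfrac\gamma4\pi_Q(f,f')+18\xi.$$

Also by (3), $a_Q\le2a_P+9\xi$ for both classifiers. Now use (7). $\square$

### A.3 The algorithm

Split the data into three samples of size $n$.

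1. For each $g\in\mathcal G$, let $Q_g$ be the empirical measure of the first sample restricted to $g$, without renormalizing.
   - For each $\tau\in\{0,1/n,\dots,1\}$, find $b_\tau\in\mathcal B$ maximizing $\int b(x)(y-\tau)\,dQ_g$.
   - For each power of two $\gamma\in[1/(40n),1/20]$, and each three-action loss with gap at least $2\gamma$ and values in $\{0,1/n,\dots,1\}$, run Lemma A.4 on $Q_g$.
2. Let $\mathcal S$ consist of each group and its intersections with the level sets of the functions found for it. Then $|\mathcal S|=O(|\mathcal G|n^4\log(2n))$. Obtain $h$ from Lemma 3.2 on the second sample, with confidence parameter $\delta/3$.
3. Record the histogram of $(h(x),y)$ within each group on the third sample.

Boolean combinations of nine members of $\mathcal B$ have VC dimension $O(d)$. By (5), Lemma 3.2 and a union bound, the following hold with probability at least $1-\delta$.

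- **(E1)** The first sample satisfies (5) with $\eta=\gamma/12$, for all $g$, all $\gamma$ above, and all events $\{g=1,\ y=v,\ \Phi(b_1,\dots,b_9)=1\}$ with $b_i\in\mathcal B$ and $\Phi$ Boolean.
- **(E2)** The predictor $h$ is $(\mathcal S,C\bar d/n)$-relatively multicalibrated.
- **(E3)** The third sample satisfies (5) with $\eta=1/3$, for all $g$ and all events $\{g=1,h\in I,y=v\}$ with $I$ an interval.

Through Section A.5, assume (E1)–(E3) and fix $g$. Let $P$ and $P_h$ be the restrictions of $\mathcal D$ and $\mathcal D_h$ to $g$. Losses and hedging costs without a subscript refer to $P$. Label means of null sets are taken to be $0$.

**Lemma A.6.** *Let $\ell$ be a three-action loss and $0<s\le\Gamma$. Let $F$ take an action minimizing $\kappa_t(h(x))$ at each $x$, and suppose its level sets have the form $\{h\in I\}$ for intervals $I$. Then every benchmark satisfies*

$$\ell(F)\le\ell(c_?)+s\big(a(F)+a(c_?)\big)+C\psi(s).$$

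*Proof.* We may assume $s\ge1/n$, as otherwise $\psi(s)\ge1$. Choose a power of two $\gamma\in(s/40,s/20]$. The loss $\ell^{12\gamma}$ has gap at least $\Gamma-12\gamma\ge2\gamma$, so its values lie in $[0,1]$. Round its mistake costs up and its abstention costs down to multiples of $1/n$. This does not decrease the gap, and the new abstention costs are at most twice those of $\ell$.

Let $f$ be the classifier found in step 1 for this loss and $\gamma$. Lemmas A.4 and A.5, with (E1), give

$$\ell(f)+12\gamma a(f)\le\ell(c_?)+12\gamma a(c_?)+8\gamma\big(a(f)+a(c_?)\big)+C\psi(\gamma)+2/n.$$

Next, wherever $F(x)\ne f(x)$, apply Lemma A.2 with $p=h(x)$, $i=F(x)$ and $j=f(x)$. Since $i$ is optimal,

$$\kappa_i+\gamma(\kappa_i+\kappa_j)\le\kappa_j+2\gamma\kappa_?\mathbb 1[\,?\in\{i,j\}].$$

So the pair $(F,f)$ satisfies (7) under $P_h$. Lemma A.5 and (E2) give

$$\ell(F)\le\ell(f)+4\gamma\big(a(F)+a(f)\big)+C\psi(\gamma).$$

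Adding the two bounds cancels $a(f)$ and leaves $\ell(F)\le\ell(c_?)+4\gamma a(F)+20\gamma a(c_?)+C\psi(\gamma)$. Finally, $20\gamma\le s$ and $\psi(\gamma)\le40\psi(s)$. $\square$

### A.4 General losses

We begin with the standard decomposition into threshold losses [20], and then pair the thresholds so that every pair retains a constant fraction of the gap.

**Lemma A.7.** *Inequality (1) holds for every loss and every benchmark.*

*Proof.* Replace each hedge of $c_?$ by $k^*_\ell(q)$, where $q$ is the label mean of its level set. The result is a benchmark, and neither its loss nor its hedging cost is larger.

Let $0=p_0<\dots<p_N=1$ include these means, the range of $h$, and $\theta=\lambda/(\lambda+\mu)$. Put $t_i=k^*_\ell(p_i)$, so that $t_0=0$ and $t_N=1$. We represent $k_\ell^*\circ h$ by the index $i$ with $p_i=h(x)$, and we represent $c_?$ by an index that depends only on $c_?(x)$.

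*Steps.* Put $\lambda_j=\ell(0,t_j)-\ell(0,t_{j-1})$ and $\mu_j=\ell(1,t_{j-1})-\ell(1,t_j)$. These are nonnegative by (4). Define *step $j$* by

$$e_j(0,i)=\lambda_j\mathbb 1[i\ge j],\qquad e_j(1,i)=\mu_j\mathbb 1[i<j].$$

Then $\ell(y,t_i)=\sum_je_j(y,i)$. By (4), index $i$ minimizes the expectation of every $e_j$ under $\mathrm{Bern}(p_i)$.

Discard the zero steps. Give step $j$ the *mass* $m_j=\lambda_j/\lambda+\mu_j/\mu$, and put $u_j=|\lambda_j/\lambda-\mu_j/\mu|/m_j$. The total mass is $2$. Call step $j$ *left* if $p_j\le\theta$, and *right* otherwise. By (4), $\lambda_j/\lambda\le\mu_j/\mu$ on the left, and the reverse holds on the right. The action $k_\ell^*(\theta)$ attains the minimum defining $\Gamma$, so $\sum m_ju_j=\Gamma$ on each side.

*Pairs.* Combine mass $\beta>0$ of a left step $j$ with mass $\beta'>0$ of a right step $j'$, forming $(\beta/m_j)e_j+(\beta'/m_{j'})e_{j'}$. This is a three-action loss whose actions $0,?,1$ correspond to $i<j$, $j\le i<j'$ and $i\ge j'$. Its gap is

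$$\frac{2\beta\beta'(u_j+u_{j'})}{\big(\beta(1-u_j)+\beta'(1+u_{j'})\big)\big(\beta(1+u_j)+\beta'(1-u_{j'})\big)}\ \ge\ \frac{2\beta\beta'(u_j+u_{j'})}{(\beta+\beta')^2}.\tag{8}$$

Call a step *steep* if $u_j\ge\Gamma/4$. On either side, the sum $Z$ of $m_ju_j$ over the steep steps is at least $\Gamma/2$.

Given a vector $w\ge0$, divide mass $w_j$ of each step $j$ among the steep steps $j'$ of the opposite side, in proportions $m_{j'}u_{j'}/Z$. Pair each piece with $\Gamma/(8u_{j'})\le1/2$ times as much mass of step $j'$. By (8), every resulting pair has gap at least $(\Gamma/4)/(3/2)^2=\Gamma/9$.

The vector of masses used is $w+Tw$, where $T$ is a nonnegative matrix with

$$(Tm)_{j'}\le2\Gamma m_{j'}/(8Z)\le m_{j'}/2.$$

Hence $w=\sum_{i\ge0}T^{2i}(m-Tm)$ converges, is nonnegative, and solves $w+Tw=m$. With this choice, the pairs use exactly the available mass.

*Conclusion.* We have written $\ell(y,t_i)=\sum_r\ell_r(y,\phi_r(i))$, where each $\ell_r$ is a three-action loss with gap at least $\Gamma/9$. The action $\phi_r(i)$ is optimal for $\ell_r$ at $p_i$, and the level sets of $\phi_r$ are intervals. Also $\sum_r\|\ell_r\|_\infty\le\lambda+\mu\le2$.

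If $\phi_r(i)=?$, then there are nonzero steps on both sides of $i$, so $t_i$ is a hedge. Thus, for either classifier, the abstention costs of the components sum to at most its hedging cost. Apply Lemma A.6 to each $\ell_r/\|\ell_r\|_\infty$ with parameter $s/9$, rescale, and sum. $\square$

For small gaps we use the known indistinguishability argument [8, 18], included for completeness.

**Lemma A.8.** *For every loss and benchmark, $\ell(k^*_\ell\circ h)\le\ell(c_?)+C\epsilon_0$, where $\epsilon_0=\sqrt{\bar d/n}$.*

*Proof.* By (E2) with $\eta=\epsilon_0$, the integral of $y-h$ over any set $S\cap\{h\in I\}$ with $S\in\mathcal S$ is $O(\epsilon_0)$. Let $q(x)$ be the label mean of the level set of $c_?$ containing $x$. Take $\tau\in[0,1]$, and let $\tau'$ be a nearest multiple of $1/n$. Since $\mathbb 1[q>\tau]\in\mathcal B$, (E1) and (E2) give

$$\int(q-\tau)_+\,dP=\int\mathbb 1[q>\tau](y-\tau)\,dP\le\int b_{\tau'}(y-\tau)\,dP+O(\epsilon_0)\le\int(h-\tau)_+\,dP+O(\epsilon_0).$$

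Also $|\int(q-h)\,dP|=O(\epsilon_0)$. The function $U=\min_t\kappa_t$ is concave and $1$-Lipschitz. It therefore equals a linear function of slope at most $1$ in absolute value, minus $\int(p-\tau)_+\,d\sigma(\tau)$ for a nonnegative measure $\sigma$ of mass at most $2$. It follows that

$$\int U(h)\,dP\le\int U(q)\,dP+O(\epsilon_0)\le\ell(c_?)+O(\epsilon_0).$$

Finally, $\ell(k_\ell^*\circ h)-\int U(h)\,dP=\int(y-h)\Delta(h)\,dP$, where $\Delta(p)=\ell(1,k_\ell^*(p))-\ell(0,k_\ell^*(p))$. By (4), $\Delta$ is monotone with values in $[-1,1]$. Integrating over its superlevel sets shows that this last term is $O(\epsilon_0)$. $\square$

Theorem 3.1(b) follows from Lemma A.8 if $\Gamma\le\epsilon_0$, and from Lemma A.7 and (2) otherwise.

### A.5 Choosing the surcharge

We now prove Theorem 3.1(a). If $\Gamma\le\epsilon_0$, take $\hat s=0$ and use Lemma A.8. Otherwise let

$$\Sigma=\{\Gamma/2,\Gamma/4,\dots\}\cap[\epsilon_0/4,1],\qquad F_s=k^s_\ell\circ h.$$

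We need three estimates. First, for $s\in\Sigma$, the loss $\ell^s/2$ has gap at least $\Gamma-s\ge s$. Lemma A.7 for this loss, with parameter $s/4$, gives an absolute constant $C_1$ such that

$$\ell(F_s)+\tfrac s2a(F_s)\le\ell(c_?)+2s\,a(c_?)+C_1\psi(s).\tag{9}$$

The sets $\{k^s_\ell=0\}$ and $\{k_\ell^s=1\}$ are intervals containing $0$ and $1$ respectively, and they grow with $s$. Between them $k^s_\ell=k_\ell^*$. By integrating over superlevel sets, the approximations (E2) and (E3) extend from the events $\{g=1,h\in I,y=v\}$ to integrals over these events of any monotone $[0,1]$-valued function of $h$. By (4), this includes $\ell(v,k^*_\ell(h))$.

Second, let $\hat a_s$ be the hedging cost of $F_s$ computed from the histogram. By (E3) and (3), after enlarging $C_1$,

$$s\hat a_s\le2s\,a(F_s)+C_1\psi(s),\qquad s\,a(F_s)\le2s\hat a_s+C_1\psi(s).\tag{10}$$

Third, $F_{2s}$ and $F_s$ differ only on two intervals of values of $h$. On each, $F_s$ hedges and $F_{2s}$ is constant. Under $P_h$, the loss of $F_{2s}$ there is at most $1+2s$ times that of $F_s$. By (E2) with $\eta=s/3$ and (3), passing between $P_h$ and $P$ changes each of these losses by a factor of at most $1+s$ and an additive $O(\psi(s))$. Therefore

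$$\ell(F_{2s})\le\ell(F_s)+C\big(s\,a(F_s)+\psi(s)\big).\tag{11}$$

Say that $s\in\Sigma$ *passes* if $s\hat a_s\ge5C_1\psi(s)$. Let $\hat s$ be the smallest value that passes, or $\Gamma/2$ if none does. Fix any benchmark and any $s^*\in\Sigma$.

- If $\hat s<s^*$, then $\hat s$ passes. By (10), $\frac{\hat s}2a(F_{\hat s})\ge C_1\psi(\hat s)$. So (9) gives $\ell(F_{\hat s})\le\ell(c_?)+2s^*a(c_?)$.
- If $\hat s\ge s^*$, then every $s\in\Sigma\cap[s^*,\hat s)$ fails, and (10) gives $s\,a(F_s)\le11C_1\psi(s)$. Summing (11) over these values gives $\ell(F_{\hat s})\le\ell(F_{s^*})+C\psi(s^*)$. We then apply (9) at $s^*$.

In both cases the excess loss is $O(s^*a(c_?)+\psi(s^*))$. With $A=a(c_?)$, choose $s^*\in\Sigma$ within a factor $2$ of $\min\{s_A,\Gamma\}$ and apply (2). $\square$

### A.6 Proof of Lemma 3.2

Identify $x$ with its membership vector $z\in\{0,1\}^{\mathcal S}$, and order these vectors lexicographically. Draw two independent samples, each of size $\mathrm{Poisson}(n/4)$. Their counts $M_{z,v}$ and $N_{z,v}$ are independent Poisson variables with means $\frac n4\mathcal D(z,v)$.

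The total size exceeds $n$ with probability at most $e^{-n/6}$, in which case the algorithm fails. We may assume $e^{-n/6}\le\delta/4$, since otherwise $\zeta\ge1$. We analyze the process with unlimited samples and add this failure probability at the end.

Put $N_z=N_{z,0}+N_{z,1}$. Call $z$ *occupied* if $N_z\ge1$, and in that case put $q_z=N_{z,1}/N_z$. Write $p^{(1)}=p$ and $p^{(0)}=1-p$. Let $L=\log(8n/\delta)$.

**Intervals.** Given $M_{z,v}+N_{z,v}=t\ge1$, the difference $N_{z,v}-M_{z,v}$ is a sum of $t$ independent signs. It exceeds $\sqrt{2tL}$ in absolute value with probability at most $2e^{-L}$. The expected number of pairs $(z,v)$ with $t\geq1$ is at most $n/2$. So, except with probability $\delta/8$,

$$\big|\sqrt{N_{z,v}}-\sqrt{M_{z,v}}\big|\le\sqrt{2L}\qquad\text{for all }z,v.$$

Let $\mathcal E$ be the event that this holds and the total size is at most $n$.

Consider the box of vectors $r\in\mathbb R^2_{\ge0}$ with $|r_v-\sqrt{M_{z,v}}|\le\sqrt{2L}$ for both $v$. Let $J_z$ be the interval of values of $r_1^2/\|r\|^2$ over nonzero $r$ in this box. Its endpoints are attained at corners, and it depends only on the first sample.

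Suppose $\mathcal E$ holds and $z$ is occupied. The box has diameter at most $4\sqrt L$ and contains $r^*=(\sqrt{N_{z,0}},\sqrt{N_{z,1}})$, so $q_z\in J_z$. For nonzero $r$ in the box,

$$\left\|\frac r{\|r\|}-\frac{r^*}{\|r^*\|}\right\|\le\frac{2\|r-r^*\|}{\|r^*\|}\le8\sqrt{L/N_z}.$$

So any $w,w'$ in $J_z^{(v)}=\{p^{(v)}:p\in J_z\}$ have square roots within $16\sqrt{L/N_z}$ of each other. With $K=512L$, this gives

$$N_z(w-w')^2\le K(w+w').\tag{12}$$

**Tests.** A *test* is a tuple $j=(S,I,v,\sigma,\eta)$. Here $S\in\mathcal S$, $I$ is an interval of $\{0,1/n,\dots,1\}$, $v\in\{0,1\}$, $\sigma=\pm1$, and $\eta\in[1/n,1/2]$ is a power of two. Let $R$ be the number of tests and $L'=\log(4eR/\delta)$. Put

$$\chi_j(z,p)=\mathbb 1[z\in S,\ \lfloor np\rfloor/n\in I].$$

Writing $J_z^{(v)}=[l,u]$, call $j$ *active* at $z$ if $u-l>\eta(u+l)$. If $j$ is inactive, then $|w-w'|\le\eta(w+w')$ for all $w,w'\in[l,u]$. If $j$ is active, $z$ is occupied and $\mathcal E$ holds, then (12) gives $N_z(u-l)\le K/\eta$.

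**The predictor.** We define forecasts $p_z\in J_z$ in increasing order of $z$. For an occupied $z$ at which $j$ is active, put

$$X_{j,z}=\frac{\sigma\eta}{2K}\,\chi_j(z,p_z)\,N_z\big(q_z^{(v)}-p_z^{(v)}\big),$$

and put $X_{j,z}=0$ otherwise. Define

$$W_{j,z}=\prod_{z'<z}(1+X_{j,z'}),\qquad V_z(p)=\sum_{j\text{ active at }z}W_{j,z}\frac{\sigma\eta(2v-1)}{2K}\chi_j(z,p).$$

If $V_z\le0$ at the left endpoint of $J_z$, let $p_z$ be that endpoint. Otherwise, if $V_z\ge0$ at the right endpoint, let $p_z$ be that endpoint. In the remaining case, bisection finds $p'<p''\le p'+1/n$ in $J_z$ with $V_z(p')>0\ge V_z(p'')$. Choose $p_z$ randomly from $\{p',p''\}$ so that $\mathbb E\,V_z(p_z)=0$.

This choice uses the seed $\omega_i$, where $i$ is the number of occupied vectors before $z$, and $\omega_0,\omega_1,\dots$ are independent uniform variables drawn during training. Output $h(x)=\lfloor np_z\rfloor/n$.

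Weights and seeds change only after occupied vectors. So training visits only those vectors, and $h(x)$ is evaluated by locating $z$ among them. Once the seeds are stored, $h$ is deterministic.

**Calibration on the sample.** Condition on samples satisfying $\mathcal E$. Then $|X_{j,z}|\le1/2$, so all weights are positive. At an occupied $z$, the total weight $W=\sum_jW_{j,z}$ increases by $N_zV_z(p_z)(q_z-p_z)$.

At an endpoint forecast this is nonpositive, because $q_z\in J_z$. At a randomized forecast, the seed is independent of the current weights. The expected increase is then $N_z\mathbb E[V_z(p_z)(p'-p_z)]\le N_zW/n$.

The expected final weight is thus at most $eR$. By Markov's inequality, except with probability $\delta/4$, we have $\sum_z\log(1+X_{j,z})\le L'$ for every $j$. Since $\log(1+X)\ge X-X^2$ for $|X|\le1/2$, this gives $\sum_zX_{j,z}\le\sum_zX_{j,z}^2+L'$. By (12),

$$X_{j,z}^2\le\frac{\eta^2}{4K}\chi_j(z,p_z)N_z\big(q_z^{(v)}+p_z^{(v)}\big).$$

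Define

$$\rho_j(z,y)=\chi_j(z,p_z)\big(\mathbb 1[y=v]+p_z^{(v)}\big),\qquad\varphi_j(z,y)=\sigma\chi_j(z,p_z)\big(\mathbb 1[y=v]-p_z^{(v)}\big)-\eta\rho_j(z,y).$$

By the preceding bounds, the vectors at which $j$ is active contribute at most $2KL'/\eta$ to $\sum_{z,y}N_{z,y}\varphi_j(z,y)$. Every other vector contributes at most $0$. Hence

$$\sum_{z,y}N_{z,y}\varphi_j(z,y)\le2KL'/\eta.\tag{13}$$

**Calibration on the population.** Now condition only on the first sample and the seeds. The function $\varphi_j(z,\cdot)$ depends only on the counts $N_{z',y}$ with $z'<z$. The Poisson Laplace transform, applied successively in the order of $z$, gives

$$\mathbb E\exp\sum_{z,y}\Big(\tfrac n4\mathcal D(z,y)\big(1-e^{-\eta\varphi_j(z,y)}\big)-\eta N_{z,y}\varphi_j(z,y)\Big)=1.$$

Except with probability $\delta/4$, the exponent is at most $L'$ for every $j$.

We have $|\varphi_j|\le\min\{2,\frac32\rho_j\}$, so $|\eta\varphi_j|\le1$ and $\varphi_j^2\le3\rho_j$. Using $1-e^{-t}\ge t-t^2$ for $|t|\le1$, together with (13), we obtain

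$$\mathbb E_{\mathcal D}[\varphi_j-3\eta\rho_j]\le\frac{4(2K+1)L'}{n\eta}.$$

Take both signs $\sigma$, and recall that rounding moves each forecast by at most $1/n$. This gives $\mathcal D(E)\approx_{4\eta,\,CLL'/(n\eta)}\mathcal D_h(E)$ for every event in Definition 2.3.

For a target parameter $\eta'\in[8/n,1]$, use the power of two $\eta\in(\eta'/8,\eta'/4]$. For $\eta'<8/n$ the claim is trivial. The failure probabilities sum to less than $\delta$. $\square$

### A.7 Lower bounds

*Proof of Theorem 3.3.* Let $B=\lfloor(d-1)/2\rfloor\ge d/4$. Let $\mathcal B$ consist of the indicators of subsets of $\mathbb N$ of size at most $B$ and their complements. Its VC dimension is at most $2B+1\le d$. The abstention price is $\alpha=(1-\Gamma)/2\in[1/4,1/2)$.

Fix $s\in[\sqrt{d/n},1]$, and put

$$\Delta=s/8,\qquad w=ns^2/d\ge1,\qquad r=\lceil C_2w/\log(e+w)\rceil.$$

For a large enough constant $C_2$, we have $r\ge16$ and $\log r\ge\frac12\log(e+w)$.

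Let the marginal be uniform on $B$ blocks of $r$ points. In each block independently, choose one special point uniformly at random. Ordinary points have label mean $\alpha-\Delta$, so their optimal action is $0$. For the special points we use one of two constructions.

- **I** (for $s\ge\Gamma$). The label mean is $1-\alpha+\Delta$, and the optimal action is $1$.
- **II** (for $s\le\Gamma$). The label mean is $\alpha+\Delta$, and the optimal action is '?'.

In both, every suboptimal action costs at least $\Delta$ extra. The optimal classifier is a benchmark. Its hedging cost is $0$ in I and at most $1/r$ in II.

The two label means lie in $[1/8,7/8]$ and differ by at most $5s/4$. Their Bernoulli KL divergences are therefore at most $15s^2$. Moving one special point changes the law of the sample by a KL divergence of at most

$$\frac{30ns^2}{Br}\le\frac{120w}r\le\tfrac14\log r,$$

again for large $C_2$. Condition on the other blocks and apply Fano's inequality. Any guess of a given block's special point is wrong with probability at least $1-(\frac14\log r+\log2)/\log r\ge1/2$.

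A classifier that is optimal throughout a block identifies its special point. So the expected fraction of blocks containing a suboptimal action is at least $1/2$, and this fraction is at least $1/4$ with probability at least $1/3$. The latter statement also holds for some fixed choice of the special points. On that event, the excess loss is at least $\Delta/(4r)=\Omega(\psi_d(s))$.

It remains to choose $s$. If $\Gamma\le\sqrt{d/n}$, use I with $s=\sqrt{d/n}$. Otherwise take $s=\min\{s_A,\Gamma\}$ and apply (2), with $d$ in place of $\bar d$ throughout. Use I if $s=\Gamma$, and II if $s=s_A<\Gamma$. In the last case $w=\log(e/A)/A$, so the hedging cost is at most $1/r\le2A/C_2\le A$. $\square$

*Proof of Proposition 3.4.* Let $\Delta=1/(10\sqrt n)$, and consider the label means $q=1/2\pm\Delta$. The two sample distributions have KL divergence at most $1/6$. By Pinsker's inequality, their total variation distance is below $1/3$. So for one choice of $q$, we have $|h-q|\ge\Delta$ with probability at least $1/3$.

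Suppose $h\le q-\Delta$. The other case follows by exchanging the labels. Put $\tau=q-\Delta/2$, and take

$$\lambda=\tau/2,\qquad\mu=1,\qquad\alpha_-=0,\qquad\alpha_+=(1-\tau)/2.$$

Then $\Gamma\ge1/2$, $\kappa_0\ge\kappa_?$, and $\kappa_?(p)-\kappa_1(p)=(p-\tau)/2$. Since $h<\tau$, the Bayes post-processing does not predict $1$. Its loss therefore exceeds that of the constant $1$ by at least $(q-\tau)/2=\Delta/4$. $\square$

## B Deferred Proofs from Section 4

Theorem 4.1 was proved in Sections A.1–A.6.

*Proof of Corollary 4.2.* Assume (E1)–(E3). Under $\mathcal D_h$, the error of $h_?$ is at most $\epsilon/4$. By (E2) with $\eta=1/3$ and (3), its error under $\mathcal D$ is at most $\epsilon/2+C\bar d/n\le\epsilon$.

Fix $g$ and $c_+$, and let $P$ be the restriction of $\mathcal D$ to $g$. Take the three-action loss with $\lambda=1$, $\mu=\epsilon/8$, $\alpha_-=1/2$ and $\alpha_+=0$. Its gap is $1/2$, and $F=k_\ell^*\circ h$ is nonzero only where $h\ge1-\epsilon/4$.

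Since $c_+$ never abstains and has no false positives on $g$, Lemma A.7 with $s=1/2$ gives

$$\mu P(F=0,y=1)+a_g(F)\le\ell_g(F)\le\mu P(c_+=0,y=1)+\tfrac12a_g(F)+C\psi(1/2).$$

By the assumption on $n$, we have $C\psi(1/2)\le\mu\epsilon/2$. Therefore

$$P(h_?=1)\ge P(F\ne0,y=1)\ge P(c_+=1)-\epsilon/2.$$

Exchanging the labels gives $P(h_?=0)\ge P(c_-=0)-\epsilon/2$. Adding the two bounds proves the corollary. $\square$
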